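# A Sharp Threshold for Re-entrant Phase Transitions in Modern Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Modern Hopfield Network (MHN) storing $N$ equidistant patterns of equal norm passes from one energy minimum to several at a critical inverse temperature. This paper determines how far equidistance can be relaxed, for large $N$, equal norms and unrestricted dimension. Suppose that the squared distances between patterns agree up to a factor $1+\varepsilon$. The single-minimum phase can return upon cooling only when $\varepsilon$ reaches

$$\varepsilon_N=\frac{2}{\ln N+\ln\ln N+\ln\cosh 1+o(1)},$$

and this threshold is sharp. Below it there is one critical temperature, which an explicit effective inverse temperature locates. For $\varepsilon=c/\ln N$ with $c>4$, the number of minima can follow any fixed finite sequence of positive integers. Finally, we bound the factor in inverse temperature by which a single-minimum phase can follow a phase with several minima. The worst case has order $1+\varepsilon\ln N$ when $\varepsilon\le N^{2-\delta}$ for fixed $\delta>0$. With no restriction on $\varepsilon$, its order lies between $N^2/\ln N$ and $N^2$.

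## 1 Introduction

Associative memories store patterns as minima of an energy function [1, 2]. In the Modern Hopfield Network [3], whose update rule is Softmax attention, these minima depend on an inverse temperature $\beta$. There is one minimum for small $\beta$, while for large $\beta$ every normalised pattern has its own.

Koulischer et al. [4] studied the passage between these regimes for equidistant patterns. Their model reduces to the iterated Softmax [5], or equivalently the Curie–Weiss–Potts model [6]. It depends on one effective inverse temperature and has a critical value $\beta_c(N)$. They observed a similar transition on MNIST, and asked how an effective temperature could be defined for freely chosen patterns.

That question presupposes that the single-minimum phase, once left, does not return. Existing analyses do not decide when this holds. Lucibello and Mézard [7] treat random patterns. Schimmenti and Ciarchi [8] derive local stability and bifurcation criteria from the convex dual of the energy, which we also use. Wang [9] gives a spectral criterion for the uniqueness of Softmax fixed points.

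The minima of a normalised MHN are also the modes of a Gaussian kernel density estimate. In one dimension, their number is monotone in the bandwidth [10]. In higher dimension, blurring can create modes [11, 12], and even a regular simplex has an extra central mode over a range of bandwidths [12, 13]. Failure of monotonicity is therefore known. Later work, such as [14], bounds the number of modes at a single bandwidth. To our knowledge, no earlier result determines how close to equidistant a failure of the two-phase picture can occur, or how large it can be.

This paper answers both questions. The conclusion of [4] survives a relative distortion of about $2/\ln N$ and no more. Just beyond twice that distortion the number of minima can be prescribed at will. For larger distortions we find the order of the worst possible failure.

## 2 Theoretical analysis of nearly equidistant patterns

**Distortion and re-entrance**

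Let $X=(x_1,\dots,x_N)$ consist of distinct patterns of common norm $\|x\|$, in any dimension. The energy is

$$E(\xi)=-\frac1\beta\ln\sum_{i=1}^N e^{\beta x_i^T\xi}+\frac12\|\xi\|^2 .$$

We write $M(\beta)$ for its number of local minima. Unstable fixed points are not counted. With $\theta_{ij}$ the angle between two patterns, put

$$D_{ij}=\tfrac12\|x_i-x_j\|^2=\|x\|^2(1-\cos\theta_{ij}),\qquad 
\varepsilon(X)=\frac{\max_{i\ne j}D_{ij}}{\min_{i\ne j}D_{ij}}-1 .$$

We call $\varepsilon(X)$ the *distortion*. The model of [4] has distortion zero. A pattern set is *re-entrant* if there are $\beta_1<\beta_2$ with $M(\beta_1)\ge2$ and $M(\beta_2)=1$. For such a set, the phase cannot be decided by comparing an increasing function of $\beta$ with a critical value.

**Effective inverse temperature**

Define

$$\Theta_i(\beta)=-\ln\Big(\frac1{N-1}\sum_{j\ne i}e^{-\beta D_{ij}}\Big),\qquad 
\beta_{\rm eff}(\beta)=\max_i\Theta_i(\beta).$$

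This is increasing in $\beta$ and is set by the most isolated pattern. For equidistant patterns it equals $\beta\|x\|^2(1-\cos\theta)$, as in [4]. In that model, $\beta_c(N)$ is the value of $\beta_{\rm eff}$ above which pattern-specific minima exist. The uniform state remains locally stable for $\beta_{\rm eff}<N$.

**The threshold for a single transition**

Let $B_N=\ln N+\ln\ln N+\ln\cosh1$.

**Theorem 1.** *Fix $\delta>0$ and let $N$ be sufficiently large.*

*(a) Every set of $N$ equal-norm patterns with $\varepsilon(X)\le 2/(B_N+\delta)$ has a critical value $\beta_*$, with $M(\beta)=1$ for $\beta\le\beta_*$ and $M(\beta)\ge2$ for $\beta>\beta_*$. Uniformly over these sets,*

$$\beta_{\rm eff}(\beta_*)=\beta_c(N)+O(1/\ln N).$$

*(b) There is a re-entrant set of $N$ equal-norm patterns with $\varepsilon(X)=2/(B_N-\delta)$.*

Thus the infimum $\varepsilon_N$ of the distortions of re-entrant sets satisfies $2/\varepsilon_N=B_N+o(1)$.

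The threshold comes from two competing mechanisms. Normalise $\min D_{ij}=1$. A minimum can condense on one pattern, which happens near $\beta=\ln N$ and is irreversible upon cooling. Alternatively, the central minimum can split in two. This requires $\beta\varepsilon\ge2-o(1)$, and it can be undone. Close to equality, the split forces the patterns into two approximate clusters. That structure bounds the condensation point and produces the constant $\ln\cosh1$. The proof is in Appendices A and B.

Part (a) also covers many more patterns than dimensions. Take independent uniform points on a sphere in dimension $d\ge5\ln^3N$. The bound $\Pr(|\cos\theta_{ij}|>t)\le2e^{-dt^2/2}$, with $t=0.95/\ln N$, shows that the hypothesis holds with probability $1-o(1)$.

## 3 Networks beyond the threshold

**Prescribed numbers of minima**

The example for Theorem 1(b) is re-entrant in a very narrow window. At slightly more than twice the threshold, the phases can occupy prescribed ranges of $\beta/\ln N$.

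**Theorem 2.** *Fix $c>4$, disjoint compact intervals $\mathcal J_1,\dots,\mathcal J_k\subset(4/c,1)$, and positive integers $m_1,\dots,m_k$. For all sufficiently large $N$, there are $N$ equal-norm patterns with $\min_{i\neq j} D_{ij}=1$ and $\varepsilon(X)\le c/\ln N$ such that*

$$M(\beta)=m_j\quad\text{whenever}\quad \beta/\ln N\in\mathcal J_j .$$

In particular, patterns whose distortion tends to zero can leave and re-enter the single-minimum phase any fixed number of times. The proof, in Appendix C, perturbs a ring of minima. The resulting minima may be shallow.

**Size of the re-entrant range**

Let $R(N,\varepsilon)$ be the supremum of $\beta_2/\beta_1$ over all sets of $N$ equal-norm patterns of distortion at most $\varepsilon$, and all $\beta_1,\beta_2$ with $M(\beta_1)\ge2$ and $M(\beta_2)=1$. The equidistant model shows that $R\ge1$.

**Theorem 3.** *Fix $0<\delta<1$. There are constants $c_\delta>0$ and $c_0>0$, the latter absolute, such that for all sufficiently large $N$,*

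$$c_\delta(1+\varepsilon\ln N)\le R(N,\varepsilon)\le\max(4,\,2\varepsilon\ln N)\qquad(0\le\varepsilon\le N^{2-\delta}),$$

$$c_0\frac{N^2}{\ln N}\le R(N,\infty)\le\frac\pi2N^2 .$$

A normalised network can therefore have several minima at one temperature, and only one after cooling by a factor of order $N^2/\ln N$. The construction, in Appendix D, joins two heavy groups by a rising ridge. The idea of a ridge that disappears under blurring goes back to Lifshitz and Pizer [11].

## 4 Conclusion

For large $N$, the single transition of the equidistant MHN is guaranteed up to distortion $2/(B_N+o(1))$, and in this range an explicit effective temperature locates it. Beyond that range, no effective temperature increasing in $\beta$ can decide the phase for all patterns. These are worst-case statements, and they do not assert re-entrance for natural data. Two gaps remain: the least constant that can replace $4$ in Theorem 2, and the factor $\ln N$ in the bounds on $R(N,\infty)$.

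## Appendix A. Classifying the minima

**Two reformulations**

Since the norms are equal, $\beta E=-\ln f+\text{const}$, where

$$f(\xi)=\sum_i e^{-\beta\|\xi-x_i\|^2/2}.$$

Translating all the points does not change the number of local maxima of $f$. Affinely independent points lie on a sphere, so they can always be translated to have equal norms.

On the probability simplex, define

$$F(p)=\sum_ip_i\ln p_i+\frac\beta2p^TDp .$$

The local minima of $F$ correspond bijectively to those of $E$. To see this, consider

$$\Phi(\xi,p)=\sum_ip_i\ln p_i+\frac\beta2\sum_ip_i\|\xi-x_i\|^2 .$$

Its partial minima are $\min_p\Phi=-\ln f(\xi)$ and $\min_\xi\Phi=F(p)$. In each variable separately, $\Phi$ is strictly convex and its minimiser depends continuously on the other variable. Hence the local minima of either partial minimum correspond to those of $\Phi$. They have all $p_i>0$.

Put $L=\ln N$ and rescale so that $\min_{i\ne j}D_{ij}=1$. Write $D=\mathbf 1\mathbf 1^T-\mathrm{Id}+A$, where $A_{ii}=0$ and $0\le A_{ij}\le\varepsilon$. Critical points of $F$ satisfy

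$$p_i\propto\exp\big(\beta p_i-\beta(Ap)_i\big).\tag{1}$$

On vectors with $\sum v_i=0$, the Hessian is

$$H_p(v)=\sum_i\frac{v_i^2}{p_i}-\beta\|v\|_2^2+\beta v^TAv .\tag{2}$$

For such vectors,

$$\sum_i\frac{v_i^2}{p_i}\ge\|v\|_1^2,\qquad |v^TAv|\le\frac\varepsilon2\|v\|_1^2 .\tag{3}$$

The first inequality is Cauchy–Schwarz. The second follows by subtracting $\varepsilon/2$ from every entry of $A$.

**Lemma 1.** *For large $N$ and any distortion, $M(\beta)\ge N$ whenever $\beta\ge2L$.*

*Proof.* The patterns are at least $\sqrt2$ apart. On the sphere of radius $0.1$ about $x_i$,

$$f\le e^{-\beta/200}+Ne^{-0.86\beta}<1\le f(x_i).$$

Each of these disjoint balls therefore contains a local maximum of $f$. ∎

In the rest of this appendix, $\varepsilon\le K/L$ for a fixed $K$, $\beta\le2L$, and $N$ is large. Constants depend only on $K$.

**Diffuse and condensed minima**

Put $C=e^{3+2K}$. Call $p$ *diffuse* if $1/(CN)\le p_i\le C/N$ for all $i$. Call it *condensed on $i$* if $\beta>L/2$ and $\beta(1-p_i)<3/2$.

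**Lemma 2.** *Every local minimum of $F$ is diffuse or condensed. A diffuse minimum always exists.*

*Proof.* Let $p_1$ be the largest coordinate of a local minimum. Take $v=e_1-(0,p_2,\dots,p_N)/(1-p_1)$ in (2). Then $\|v\|_2\geq1$ and $\|v\|_1=2$, so

$$\frac1{p_1(1-p_1)}\ge\beta(1-2\varepsilon).$$

Hence $\beta p_1(1-p_1)\le1.1$.

If $p_1\le1/2$, the exponents in (1) lie in $[-2K,2.2]$, and $p$ is diffuse. Suppose that $p_1>1/2$. Equation (1) gives $p_1\le e^{\beta+2K}/N$, so $\beta>L/2$. Then $1-p_1\le2.2/\beta=o(1)$, and $\beta(1-p_1)\le1.1+o(1)<3/2$.

For existence, minimise $F$ subject to $\max p_i\le N^{-1/2}$. The minimiser has positive coordinates. If $p_i>p_j$, moving a little mass from $i$ to $j$ is allowed, so

$$\ln p_i+\beta(Dp)_i\le\ln p_j+\beta(Dp)_j .$$

This gives $p_i/p_j\le e^{1+2K}$. The minimiser is thus diffuse, and the constraint is inactive. ∎

**Lemma 3.** *For each $i$ there is $b_i\in(L/2,2L)$ such that a minimum condensed on $i$ exists exactly when $\beta>b_i$. Moreover,*

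$$\Theta_i(b_i)=\ln(N-1)+\ln b_i+1+O(1/L).\tag{4}$$

*In particular, $b_i=L+\ln L+O(1)$.*

*Proof.* Let $L/2\le\beta\le2L$. Write $p=(1-t)e_i+tq$, where $q$ is a probability vector on the other indices and $\tau=\beta t\in(0,3/2]$. Then

$$F=t\ln t+(1-t)\ln(1-t)+t\Psi(q),$$

$$\Psi(q)=\sum_jq_j\ln q_j+(\beta-\tau)\sum_jq_jD_{ij}+\frac\tau2q^TDq .$$

The entries of $D$ lie in $[0,1+\varepsilon]$. As in (3), the Hessian of $\Psi$ is at least

$$\big(1-\tau(1+\varepsilon)/2\big)\|v\|_1^2\ge\|v\|_1^2/5 .$$

So $\Psi$ has a unique minimiser $q(\tau,\beta)$, which is analytic in both parameters. It satisfies $q_j\propto e^{-g_j}$, where

$$g_j=(\beta-\tau)D_{ij}+\tau\big[(Dq)_j-(Dq)_i\big].$$

The $g_j$ differ by $O(1)$, so $q_j=O(1/N)$. Consequently $g_j=\beta D_{ij}-\tau+O(1/L)$.

Let $\dot q=\partial_\beta q$ at fixed $\tau$. Differentiating the stationarity condition and pairing with $\dot q$ gives

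$$\|\dot q\|_1^2/5\le\Big|\sum_j\dot q_jA_{ij}\Big|\le\varepsilon\|\dot q\|_1 .$$

Thus $\|\dot q\|_1\le5\varepsilon$, and $\partial_\beta g_j=1+O(1/L)$.

Condensed minima correspond to local minima of $G(t)=\min_qF$ with $0<\tau<3/2$. By the envelope theorem,

$$G'(t)=\ln\frac\tau{\beta-\tau}-\ln\sum_{j\ne i}e^{-g_j}
=\ln\tau-\tau+\Theta_i(\beta)-\ln(N-1)-\ln\beta+O(1/L).$$

The first expression has $\beta$-derivative $1+O(1/L)$ at fixed $\tau$. Hence $\Gamma(\beta)=\max_{0<\tau\le3/2}G'$ is continuous and strictly increasing. The second expression gives

$$\Gamma(\beta)=\Theta_i(\beta)-\ln(N-1)-\ln\beta-1+O(1/L).$$

Since $\Theta_i(\beta)=\beta+O(1)$, the function $\Gamma$ has a unique zero $b_i\in(L/2,2L)$. This zero satisfies (4).

Finally, $G'\to-\infty$ as $t\to0$. If $\Gamma>0$, then $G$ has a local minimum in the open interval. If $\Gamma\le0$, then $G$ is analytic, nonconstant and nonincreasing, so it has none. ∎

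Put $b=\min_ib_i$. Lemmas 1–3 show that

$$M(\beta)\ge2\ \text{ for all }\beta>b,\qquad\text{and all minima are diffuse for }\beta\le b.\tag{5}$$

**Clustered patterns**

**Lemma 4.** *Suppose that the patterns form clusters of sizes $n_a>\sqrt N$, and that $D_{ij}$ for $i\ne j$ depends only on the clusters of $i$ and $j$. Let $\hat D_{aa'}$ be the average of the corresponding block of $D$, including any diagonal zeros. Then the diffuse minima correspond bijectively to the local minima, on the simplex of cluster masses, of*

$$\hat F(P)=\sum_aP_a\ln\frac{P_a}{n_a}+\frac\beta2P^T\hat DP .$$

*Proof.* Work in the convex region $\max p_i<N^{-1/2}$. It contains all diffuse vectors, all vectors constant on clusters, and no condensed vector. If $v\ne0$ sums to zero on each cluster, then

$$H_p(v)\ge\sum_iv_i^2\big(1/p_i-\beta(1+\varepsilon)\big)>0 .$$

For fixed cluster masses, $F$ is therefore strictly convex. By symmetry it is minimised at the vector constant on clusters, where it equals $\hat F$. ∎

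## Appendix B. Computing the threshold

**Proof of Theorem 1(a)**

By (5), we may take $\beta_*=b$ once the diffuse minimum is shown to be unique for $\beta\le b$. Suppose that this fails for arbitrarily large $N$. Limits below are taken along a sequence of counterexamples.

Let $p\ne p'$ be diffuse minima at some $\beta\le b$, and put $u=(p-p')/\|p-p'\|_1$. Let

$$\mu_i=\frac{p_i-p_i'}{\ln p_i-\ln p_i'}$$

be the logarithmic mean, with $\mu_i=p_i$ when $p_i=p_i'$. Then $1/(CN)\le\mu_i\le C/N$. Also $\sum\mu_i\le1$, because the logarithmic mean is at most the arithmetic mean.

Write $A_{ij}=\frac\varepsilon2(1-W_{ij})$ with $|W_{ij}|\le1$. Subtract the logarithms of the two equations (1) and pair the result with $u$. With $Q=\sum u_i^2/\mu_i$, this gives $Q=\beta\|u\|_2^2-\beta u^TAu$. Therefore

$$(1-C\beta/N)\,Q\le\frac{\beta\varepsilon}2\,u^TWu .\tag{6}$$

Since $Q\ge1$ and $u^TWu\le1$, we obtain

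$$\beta\varepsilon\ge2-O(L/N).\tag{7}$$

On the other hand, $\beta\varepsilon\le b_i\varepsilon\le2+o(1)$ by Lemma 3. It follows that $b_i\varepsilon=2+o(1)$ uniformly in $i$. By (6), also $Q=1+o(1)$ and $u^TWu=1-o(1)$.

We now extract two clusters from these near-equalities. We have

$$\sum_i\frac{(|u_i|-\mu_i)^2}{\mu_i}=Q-2+\sum_i\mu_i\le Q-1=o(1),$$

so $\sum_i\big||u_i|-\mu_i\big|=o(1)$ by Cauchy–Schwarz. Choose signs $\sigma_i=\pm1$ with $u_i=\sigma_i|u_i|$. Since

$$1-u^TWu=\sum_{i,j}|u_i||u_j|\,|W_{ij}-\sigma_i\sigma_j|,$$

replacing $|u_i|$ by $\mu_i\ge1/(CN)$ gives

$$N^{-2}\sum_{i,j}|W_{ij}-\sigma_i\sigma_j|=o(1).$$

As $\sum u_i=0$, each sign class has $\mu$-mass $1/2+o(1)$, and so has at least $N/(3C)$ members. Let the smaller class have $\alpha N$ members, where $\alpha\le1/2$. By averaging, it contains an index $i$ with $N^{-1}\sum_j|W_{ij}-\sigma_i\sigma_j|=o(1)$. For this index,

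$$\frac1{N-1}\sum_{j\ne i}e^{-b_iA_{ij}}=\alpha+(1-\alpha)e^{-2}+o(1)\le\frac{1+e^{-2}}2+o(1).$$

The logarithm of the left side is $b_i-\Theta_i(b_i)$. Equation (4) now yields

$$b\le b_i\le L+\ln L+1+\ln\frac{1+e^{-2}}2+o(1)=B_N+o(1).\tag{8}$$

Hence, for large $N$,

$$\beta\varepsilon\le\frac{2(B_N+o(1))}{B_N+\delta}\le2-\frac\delta L ,$$

which contradicts (7).

It remains to locate the transition. Applied to $\varepsilon=0$, equation (4) gives $\beta_c=\ln(N-1)+\ln\beta_c+1+O(1/L)$. Since $b_i-\beta_c=O(1)$, we get $\Theta_i(b_i)=\beta_c+O(1/L)$ for every $i$. Finally, $\Theta_i(b)\le\Theta_i(b_i)$, with equality for an index attaining $b$. Thus $\beta_{\rm eff}(b)=\beta_c+O(1/L)$. ∎

**Proof of Theorem 1(b)**

Put $\varepsilon=2/(B_N-\delta)$. Take two clusters of sizes $n_+=\lceil N/2\rceil-1$ and $n_-=N-n_+$. Let $D_{ij}$ equal $1$ within the first cluster, $1+\zeta$ within the second, and $1+\varepsilon$ between them. For $0\le\zeta\le\varepsilon$, the matrix $(1+\varepsilon)\mathbf 1\mathbf 1^T-D$ is block diagonal and positive definite, with constant diagonal. It is therefore the Gram matrix of equal-norm patterns realising $D$.

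Define

$$\ell=\ln\frac{n_-}{n_+},\qquad \omega=\varepsilon+\frac1{n_+},\qquad 
\Delta=(1+\zeta)\Big(1-\frac1{n_-}\Big)-\Big(1-\frac1{n_+}\Big).$$

Here $1/N\le\ell\le5/N$. With cluster masses $(1\pm m)/2$, the function in Lemma 4 satisfies

$$\hat F'(m)=\operatorname{artanh}m-\beta Jm-h(\beta),\qquad 
J=\frac{2\omega-\Delta}4,\qquad h(\beta)=\frac{\beta\Delta}4-\frac\ell2 .$$

This is a Curie–Weiss model whose field varies with temperature.

Put $\eta=N^{-3}$, and choose $\zeta$ so that $\Delta=\ell\omega/(1+\eta+\ell/2)$. Then $\Delta$ has order $1/(NL)$, whereas $1/n_+-1/n_-=O(N^{-2})$. Thus $0<\zeta=O(1/(NL))$, which is admissible.

At $\beta_1=2\ell/\Delta$ we have $h=0$ and $\beta_1J=1+\eta>1$. So $\hat F$ has two minima, and $M(\beta_1)\ge2$.

At $\beta_2=(1+\eta)\beta_1$ we have $h=\ell\eta/2\ge N^{-4}/2$ and $\beta_2J\le1+3\eta$. For $m\le0$,

$$\operatorname{artanh}m-\beta_2Jm\le3\eta|m|-|m|^3/3\le2\sqrt3\,\eta^{3/2}<h .$$

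On $[0,1)$, the function $\hat F'$ is convex, starts negative and tends to infinity. Hence $\hat F$ has exactly one critical point.

Finally, $\beta_2=(2/\varepsilon)(1+O(L/N))=B_N-\delta+o(1)$. Both clusters have size $(1/2+o(1))N$, with $b_i\varepsilon=2+o(1)$ and $b_i\zeta=o(1)$. The computation leading to (8) therefore gives $b_i=B_N+o(1)$ for every $i$. So $\beta_2<b$, and $M(\beta_2)=1$ by (5) and Lemma 4. ∎

## Appendix C. Prescribing the number of minima

We prove Theorem 2. Put $\mathcal J=\bigcup_j\mathcal J_j$ and $\lambda=\beta/L$. Since $\min\mathcal J>4/c$, we can choose $r,s_0>0$ with $\lambda r^2>2$ on $\mathcal J$ and $2r^2+2s_0\le c$.

**A planar model**

For a finite positive measure $\nu$ on pairs $(y,s)$, with $y=r(\cos\phi,\sin\phi)$ and $0\le s\le s_0$, define

$$U_\lambda(z)=\frac\lambda2\|z\|^2-\ln\int e^{\lambda(z^Ty-s)}\,d\nu,\qquad z\in\mathbb R^2 .$$

All critical points lie in the disc $\|z\|\le r$. We seek $\nu$ with the following property.

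(P) *For every $j$ and $\lambda\in\mathcal J_j$, all critical points of $U_\lambda$ are nondegenerate, and exactly $m_j$ of them are minima.*

By compactness, (P) persists under perturbations that are uniformly small in $C^2$ on a neighbourhood of the disc.

For a finite set $S\subset[0,s_0]$ containing $0$, take

$$d\nu=\sum_{s\in S}\Big(1+\gamma\sum_j\alpha_{j,s}\cos m_j\phi\Big)\frac{d\phi}{2\pi}\otimes\delta_s .$$

In polar coordinates $z=\rho(\cos\psi,\sin\psi)$, the integral equals

$$Z_0(\lambda)I_0(\lambda r\rho)+\gamma\sum_{j=1}^kZ_j(\lambda)I_{m_j}(\lambda r\rho)\cos m_j\psi .$$

Here $I_m$ is the modified Bessel function, $Z_0=\sum_se^{-\lambda s}$, and $Z_j=\sum_s\alpha_{j,s}e^{-\lambda s}$.

For $\gamma=0$, with $x=\lambda r\rho$,

$$\partial_\rho U_\lambda=\lambda\rho\Big(1-\lambda r^2\frac{I_1(x)}{xI_0(x)}\Big).$$

The product formula for $I_0$ gives $I_1(x)/(xI_0(x))=\sum_n2/(x^2+j_{0,n}^2)$, where $j_{0,n}$ are the positive zeros of the Bessel function $J_0$. This expression decreases from $1/2$ to $0$, with negative derivative for $x>0$. The critical set therefore consists of a nondegenerate maximum at the origin and one circle $\rho=\rho_0(\lambda)$, on which $\partial_\rho^2U_\lambda>0$. The radius $\rho_0$ does not depend on $S$.

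For small $\gamma>0$, the measure is positive and the maximum persists. By the implicit function theorem, all other critical points lie on a curve near the circle along which $\partial_\rho U_\lambda=0$. On that curve,

$$U_\lambda=\text{const}-\frac\gamma{Z_0I_0}\sum_jZ_jI_{m_j}\cos m_j\psi+O(\gamma^2)$$

in $C^2$ as a function of $\psi$, uniformly on $\mathcal J$. The Bessel functions are evaluated at $\lambda r\rho_0(\lambda)$, so they are bounded above and away from zero.

The functions $\lambda\mapsto e^{-\lambda s}$, for $s\in[0,s_0]$, span a dense subspace of $C(\mathcal J)$. Indeed, differentiation at $s=0$ shows that the closure contains all polynomials. We can thus choose $S$ and the coefficients so that each $Z_j$ is arbitrarily close to the indicator of $\mathcal J_j$ on $\mathcal J$.

For $\lambda\in\mathcal J_j$, the displayed sum is then a small $C^2$ perturbation of a positive multiple of $\cos m_j\psi$. Taking $\gamma$ sufficiently small gives (P). Now replace the integral over $\phi$ by a fine Riemann sum and normalise. This gives (P) for finitely many atoms $(y_a,s_a)$ with positive weights $w_a$ summing to one.

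**Realisation by patterns**

Divide the $N$ indices into clusters with $n_a/N\to w_a$. For $i$ in cluster $a$, take

$$x_i=\sqrt{1+2s_a/L}\;e_i\ \oplus\ y_a/\sqrt L .$$

These points are affinely independent, so we may translate them to have equal norms. For distinct indices in clusters $a$ and $a'$,

$$D_{ij}=1+\frac{s_a+s_{a'}+\frac12\|y_a-y_{a'}\|^2}L .$$

The minimum is $1$, because $0\in S$, and the maximum is at most $1+c/L$. Since $\max\mathcal J<1$, we have $\lambda L<b$ on $\mathcal J$. By (5) and Lemma 4, $M(\lambda L)$ is the number of local minima of $\hat F$.

Up to a constant, $\hat F$ differs from

$$F_\infty(P)=\sum_aP_a\ln\frac{P_a}{w_a}+\lambda\sum_as_aP_a-\frac\lambda2\Big\|\sum_aP_ay_a\Big\|^2$$

by a quadratic polynomial whose coefficients tend to zero uniformly on $\mathcal J$. The functions $F_\infty$ and $U_\lambda$ are the two partial minima of

$$\sum_aP_a\ln\frac{P_a}{w_a}+\lambda\sum_aP_a(s_a-z^Ty_a)+\frac\lambda2\|z\|^2 .$$

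This function has positive definite Hessian in each variable separately. By Schur complements, the critical points of $F_\infty$ and $U_\lambda$ correspond, with equal nullity and index.

The stationarity equations confine all critical points of $\hat F$ to a fixed compact subset of the open simplex. Property (P) therefore passes to $\hat F$ for large $N$, which proves Theorem 2. ∎

## Appendix D. Bounding the re-entrant range

**Upper bounds in Theorem 3**

Normalise $\min D_{ij}=1$. Lemma 1 gives $\beta_2<2L$.

If $\beta\le\min(1/\varepsilon,L/2)$, equation (1) confines all critical points to the convex set $\max p_i\le eN^{-1/2}$. There, by (2) and (3),

$$H_p(v)\ge\big(1-e\beta N^{-1/2}-\tfrac12\big)\|v\|_1^2>0 .$$

So $M(\beta)=1$. This proves $\beta_2/\beta_1\le\max(4,2\varepsilon L)$.

For the other bound, let $\Lambda$ be the diameter of the patterns. We have

$$\nabla^2\ln f=\beta^2\operatorname{Cov}_p(x)-\beta\,\mathrm{Id},\tag{9}$$

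where $p$ is the Softmax vector at $\xi$. The variance in any unit direction is at most $\Lambda^2/4$. Thus $M(\beta_1)\ge2$ requires $\beta_1\Lambda^2\ge4$.

Project onto the line through two patterns at distance $\Lambda$, and let $t_i$ be the resulting coordinates. At $\beta_2$, the function

$$\bar f(t)=\sum_ie^{-\beta_2(t-t_i)^2/2}$$

bounds $f$ on the perpendicular hyperplane at $t$. Since $f\ge1$ at each pattern, a value $\bar f(t)<1$ between the two endpoints would give a local maximum on each side. Hence $M(\beta_2)=1$ implies

$$\Lambda\le\int\bar f=N\sqrt{2\pi/\beta_2}.$$

Together these give $\beta_2/\beta_1\le\pi N^2/2$.

**The construction**

Let $\Lambda$ now be a large parameter. Put $n=\lceil\Lambda\sqrt{\ln\Lambda}\rceil$, $h=\Lambda/n$ and $\gamma=1/\Lambda$. Consider the sites $jh$, for $0\le j\le n$, on a line.

Assign mass $\kappa$ to each site in the middle third and $2\kappa$ to every other site, with $\kappa$ chosen to make the total $N$. Round these masses to integers $k_j$, changing each by less than one and preserving the total. Then $\kappa\asymp N/(\Lambda\sqrt{\ln\Lambda})$. We assume that both $\Lambda$ and $\kappa$ exceed a sufficiently large absolute constant.

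At site $j$, centre a regular simplex with $k_j$ vertices. Its directions are orthogonal to the line and to those of all other simplices. Choose its squared circumradius $\sigma_j$ by

$$k_je^{-\sigma_j/2}=\kappa^{3/4}e^{\gamma jh}.\tag{10}$$

Then $\sigma_j=\frac12\ln\kappa+O(1)$. Within this simplex, $D$ takes the value $d_j=\sigma_jk_j/(k_j-1)$. Between two simplices it takes the value $\frac12(\sigma_j+\sigma_{j'})+\frac12(j-j')^2h^2$. The distortion is therefore at most $2\Lambda^2/\ln\kappa$.

**Reduction to the line**

Let $\beta\le1$. At a critical point of $f$ we have $\xi=\sum p_ix_i$, so the weights within simplex $j$ satisfy $p_i\propto e^{\beta d_jp_i}$. Hence $p_i\le e^{d_j}/k_j<1/d_j$. The function $p\mapsto\ln p-\beta d_jp$ is injective on $(0,1/d_j)$, so these weights are equal. Every critical point thus lies on the line.

At every point of the line, the transverse gradient vanishes and the matrix (9) is block diagonal. Its transverse part is negative definite, because the covariance within simplex $j$ has norm $\sigma_j/(k_j-1)<1$. So strict local maxima along the line are strict local maxima of $f$, and nondegenerate ones remain nondegenerate. On the line,

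$$f(u)=\sum_{j=0}^nk_je^{-\beta\sigma_j/2}e^{-\beta(u-jh)^2/2}.\tag{11}$$

**Two maxima at $\beta_1=10^4/\Lambda^2$**

The factors $e^{-\beta_1\sigma_j/2}$ agree up to a factor $1+O(\Lambda^{-2})$. The Gaussians have width $\Lambda/100$, and the outer sites have about twice the mass of the middle ones. Comparing Riemann sums shows that both $f(\Lambda/6)$ and $f(5\Lambda/6)$ exceed $\frac32f(\Lambda/2)$. There is therefore a local maximum on each side of $\Lambda/2$. Both are strict, because (11) is analytic and nonconstant.

**One maximum at $\beta_2=1$**

By (10) and completion of the square, $f'(u)$ is a positive multiple of

$$g(v)=h\sum_{j=0}^n\psi(v-jh),\qquad v=u+\gamma,\qquad\psi(x)=(\gamma-x)e^{-x^2/2}.$$

All zeros lie in $[\gamma,\Lambda+\gamma]$. Since $h^{-2}\ge\ln\Lambda$, Poisson summation gives

$$h\sum_{j\in\mathbb Z}\psi(v-jh)=\gamma\sqrt{2\pi}+O(\Lambda^{-2}),$$

and the derivative of this sum is also $O(\Lambda^{-2})$. Thus

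$$g=\gamma\sqrt{2\pi}-T_--T_++O(\Lambda^{-2}),$$

where $T_-$ and $T_+$ collect the terms with $j<0$ and $j>n$. On $[\gamma,\Lambda+\gamma]$, all terms of $T_-$ are negative and all terms of $T_+$ are positive.

Let $v$ be a zero of $g$. Then $T_+(v)\ge2\gamma$. Gaussian decay forces $v>\Lambda/2$, where $T_-$ and $T_-'$ are $O(\Lambda^{-2})$. It follows that $T_+(v)\le3\gamma$.

If $v\ge\Lambda-2$, the terms with argument in $[-4,-3]$ would make $T_+(v)$ exceed a positive absolute constant. Therefore $v<\Lambda-2$, and all arguments in $T_+$ are below $-2$. For $x\le-2$,

$$\psi'(x)=(x^2-\gamma x-1)e^{-x^2/2}\ge\psi(x).$$

Consequently,

$$g'(v)\le-T_+(v)+O(\Lambda^{-2})\le-2\gamma+O(\Lambda^{-2})<0 .$$

Every zero of $g$ has negative derivative, so there is exactly one. Thus $f$ has a unique critical point, and it is a nondegenerate maximum.

**Lower bounds in Theorem 3**

Embed the points in $\mathbb R^N$ and perturb them slightly to make them affinely independent. The two strict maxima at $\beta_1$ persist. So does the unique nondegenerate critical point at $\beta_2$, since all critical points remain in a fixed compact set. Translate the points to have equal norms. We obtain $N$ patterns with

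$$\varepsilon(X)\le\frac{3\Lambda^2}{\ln\kappa},\qquad\frac{\beta_2}{\beta_1}=10^{-4}\Lambda^2 .$$

Given $\varepsilon\le N^{2-\delta}$, take $\Lambda^2=\delta\varepsilon L/9$. If $\Lambda$ is below the required absolute constant, the claimed bound follows from $R\ge1$. Otherwise $\kappa\ge N^{\delta/3}$ for large $N$, so the distortion is at most $\varepsilon$. In both cases $R(N,\varepsilon)\ge c_\delta(1+\varepsilon\ln N)$.

With no restriction on the distortion, take $\Lambda=c_1N/\sqrt{\ln N}$, where $c_1$ is a small absolute constant that keeps $\kappa$ large enough. This gives $R(N,\infty)\ge c_0N^2/\ln N$ and completes the proof of Theorem 3. ∎
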